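# Fast-Forwarding Finite Markov Chains Using Balanced Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the work of simulating an explicitly given finite Markov chain, up to a small additive error, can be made almost independent of the run length. Suppose that the chain has $d$ states, $m$ possible transitions and integer transition costs. We construct a simulator that generates the state at time $t$, and the cost accumulated by then, in at most $1+\log_2 t$ steps. For each performance measure bounded by 1 and fixed in advance, with high probability the simulator's expectation is within $\epsilon$ of the true value from every initial state. When the horizon, the costs and $1/\epsilon$ are polynomial in $d$, the construction takes $(m+d\epsilon^{-2})d^{o(1)}$ operations. The same work estimates the distribution function of the accumulated cost from all initial states. Without costs, the dependence on the horizon is polylogarithmic. No reversibility, irreducibility, aperiodicity or mixing condition is needed. The proof uses entropy to bound the mean of a perfect control variate that is never computed.

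**Keywords:** Transient simulation, perfect control variates, accumulated cost, entropy, graph sparsification.

## 1 Introduction

The work in a simulation experiment is the number of replications times the length of a replication. Variance reduction attacks the first factor. Adaptive methods that learn a zero-variance estimator can do so very effectively, and may converge exponentially fast [10, 13]. Henderson and Simon [12] obtained such convergence for the expected cost until absorption of a finite Markov chain, by tuning the martingale control variates of [11] toward a perfect one. They asked whether rapid convergence remains feasible when the parameter to be tuned has large or infinite dimension.

Expected costs until absorption solve a linear system, and such systems can now be solved in nearly linear time when absorption times are polynomially bounded [7, 8]. The question remains pressing for other performance measures, such as the probability of occupying a given set at time $t$, or the probability that the accumulated cost exceeds a budget. Perfect control variates exist for these too, but their parameter is a function of state, time and accumulated cost.

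The standard methods for these measures are expensive over long horizons. With $d$ states and $m$ transitions, crude simulation from every state takes order $dt\epsilon^{-2}$ steps to reach accuracy $\epsilon$. Backward recursion takes order $mt$, multiplied by the number of cost values if costs are tracked. Uniformization methods for cost distributions [9] also take time polynomial in the horizon. Repeated squaring reduces the horizon to its logarithm, but requires dense matrices.

We attack the second factor, the length of a replication. Let the costs be integers recorded modulo a power of two $M$, which can be chosen so large that nothing is lost. Given a horizon $H$, we build a simulator that reaches any time $t\le H$ in at most $1+\log_2t$ transitions. For each fixed function of the final state and cost, bounded by 1, the simulator has error at most $\epsilon$ from all initial states with probability at least $1-\delta$. The construction takes
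$$
(m+d\epsilon^{-2})\;2^{O(\sqrt{\log (2dM)})}\,\log^{O(1)}\frac{dMH}{\epsilon\delta}
$$
operations (Theorem 7). Up to the last two factors, this is the work of reading the model and simulating a *single transition* $\epsilon^{-2}$ times from each state.

The closest earlier work is by Ahmadinejad, Peebles, Pyne, Sidford and Vadhan [3], building on [2]. They sparsify powers of a directed random walk in nearly linear time. Their error is measured in a Euclidean norm weighted by the stationary distribution. At a state of stationary probability $p$ this gives only $\epsilon/\sqrt p$, so using their guarantee at every state leads to bounds of order at least $d^2$. They do not treat accumulated costs. For reversible chains in continuous time, again without costs, transient expectations can be computed to high accuracy in nearly linear time [14]. We know of no earlier almost-linear bound valid at every initial state of a general chain, even without costs.

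Several of our ingredients are borrowed. Sparsified squaring comes from [15, 16], and the use of effective resistances from [17]. Doubling and deleting alternate edges of short cycles is due to Chu et al. [6], and is applied to powers of walks in [3]. We find cycles by adapting the block-elimination idea of Blum, Kalai and Wasserman [5]. Bounding gradients by entropy increments is familiar in random-walk theory; see [4]. There are two main new steps. Proposition 1 turns a one-step quadratic inequality into a bound for every initial state that does not accumulate over time. Lemmas 4 and 5 find cycles and bound resistances for the cost-augmented chain without constructing that chain.

The result has limits. The error is additive, so it says little about very rare events. Convergence in $\epsilon$ is at the canonical rate, and Proposition 11 gives evidence that exponential convergence is unattainable with almost-linear work. Our constants are large, and we make no claim about practical performance.

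Section 2 illustrates the difficulty. Section 3 sets up the problem and proves the comparison inequality. Section 4 develops the two resampling operations, and Section 5 combines them into the simulator. Section 6 lists open questions.

Throughout, $\|\cdot\|$ is the supremum norm. Arithmetic operations, comparisons, memory accesses and uniform random draws each count as one operation.

## 2 An Example

Let $Z$ be a Markov chain on $S=\{1,\dots,d\}$ whose transition matrix $P$ is given as a list of its $m$ nonzero entries. A transition from $x$ to $y$ has integer cost $g(x,y)$, and
$$
C_t=\sum_{k=0}^{t-1}g(Z_k,Z_{k+1}).
$$
If $Z$ is absorbed at time $T$ and incurs no cost afterwards, then $C_T$ is the cost until absorption, whose mean is studied in [12]. Its distribution is that of $C_t$, up to an error $P_x(T>t)$.

Fix a power of two $M$. Then $W_k=(Z_k,C_k\bmod M)$ is a Markov chain on $\mathcal X=S\times\mathbb Z_M$, and we denote its kernel by $\bar P$. Taking $M=1$ ignores costs. If $|g|\le U$ and $M>2Ut$, then $W_t$ determines $C_t$.

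To estimate $EF(W_t)$, put $v_k=\bar P^{\,t-k}F$. The martingale
$$
Y=\sum_{k=0}^{t-1}\big[v_{k+1}(W_{k+1})-\bar Pv_{k+1}(W_k)\big]
$$
is a perfect control variate, since $F(W_t)-Y=v_0(W_0)$. Its parameter has $dMt$ components, too many even to store within our budget. However, the identity holds on every path. If we simulate some other kernel $Q$, whose law at time $k$ is $p_k$, then our bias is exactly the mean of $Y$ under $Q$:
$$
p_tF-p_0v_0=\sum_{k=0}^{t-1}p_k(Q-\bar P)v_{k+1}. \tag{1}
$$

We would like to replace a kernel by a sparse random one, square it, and repeat. The obstacle is that the terms of (1) can accumulate. Take $d=2$ and $P(x,y)=1/2$, with $g(x,y)=1$ if $x=y$ and $g(x,y)=-1$ otherwise. Then $P_x(C_t>0)\to1/2$. If sampling changes both diagonal entries of $P$ to $1/2+\theta$, with $\theta>0$, this probability is close to 1 once $t\gg\theta^{-2}$. This happens even though the stationary distribution is unchanged.

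We will therefore move probability only around short circuits whose signed cost is zero. Around such a circuit the increments of *every* function of state and accumulated cost cancel, including those of the unknown $v_k$.

## 3 Structuring the Problem

Fix an integer $H\ge1$ and $\epsilon,\delta\in(0,1/2]$. Set
$$
b=\Big\lceil c\log_2\frac{2dMH}{\epsilon\delta}\Big\rceil,\quad r=\Big\lceil\sqrt{\log_2(2dM)}\Big\rceil,\quad L=2^r,\quad \eta=\frac{\epsilon}{200b^3},\quad \ell=\frac{\eta^2}{10^6b^2L^5}.
$$
We write $\Phi$ for a quantity of the form $(bL)^{O(1)}$, possibly different at each appearance, whose exponent is absolute and independent of $c$. For example, $1/\ell\le\epsilon^{-2}\Phi$.

Only finitely many bounds of the form $(m+d\epsilon^{-2})\Phi$ occur below. Since $m\le d^2$ and $L\le4dM$, we can fix the absolute constant $c$ so large that each of them, even after multiplication by $MH/(\epsilon\delta)$, is at most $2^{b/4}$. We use this convention freely.

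Let $\pi$ be an integer vector, to be chosen in Section 5, with
$$
\pi(x)\ge2^b\quad(x\in S),\qquad \sum_x\pi(x)\le2^{3b}. \tag{2}
$$
Extend it to $\mathcal X$ by $\pi(x,u)=\pi(x)$.

A *network* $w$ is a finite list of edges, with parallel edges allowed. Edge $e$ has a tail $x_e\in S$, a head $y_e\in S$, a cost $g_e\in\mathbb Z_M$ and a weight $w_e>0$. We require the balance condition
$$
\sum_{e:\,x_e=x}w_e=\sum_{e:\,y_e=x}w_e=\pi(x),\qquad x\in S. \tag{3}
$$
The network defines a Markov kernel on $\mathcal X$,
$$
Q_wF(x,u)=\frac1{\pi(x)}\sum_{e:\,x_e=x}w_eF(y_e,u+g_e).
$$
Its *square* $w^{(2)}$ has an edge $ee'$ whenever $y_e=x_{e'}$. This edge has tail $x_e$, head $y_{e'}$, cost $g_e+g_{e'}$ and weight $w_ew_{e'}/\pi(y_e)$. The square is a network with kernel $Q_w^2$.

A *pair* $\phi=(\phi^-,\phi^+)$ consists of two real functions on $\mathcal X$, the first read at tails and the second at heads. Pairs are multiplied componentwise. Put
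$$
\nabla_{e,u}\phi=\phi^+(y_e,u+g_e)-\phi^-(x_e,u).
$$
Given a pair $h$ with $|h|\le1$, define three quadratic forms in $\phi$:
$$
D_e(\phi)=\sum_{u}(\nabla_{e,u}\phi)^2,\qquad B_e(\phi)=D_e(\phi)+D_e(\phi h),
$$
$$
A_e(\phi)=\sum_u\phi^-(x_e,u)^2\,h^+(y_e,u+g_e).
$$
Let $\mathcal D_w=\sum_ew_eD_e$, and define $\mathcal A_w$ and $\mathcal B_w$ in the same way. An inequality between forms means that it holds for every $\phi$.

The *resistance* $R_w(e)$ is the least constant $R$ such that $D_e\le R\,\mathcal D_w$. Thus $w_eR_w(e)\le1$, and for every $h$,
$$
B_e\le R_w(e)\,\mathcal B_w. \tag{4}
$$

**Definition 1** *A random network $w'$ is faithful to $w$ if, for each fixed pair $h$ with $|h|\le1$, with probability at least $1-2^{-b/2}$,*
$$
|\mathcal A_{w'}-\mathcal A_w|\le\eta\,\mathcal B_w\qquad\text{and}\qquad\mathcal D_w\le2\mathcal D_{w'}. \tag{5}
$$

This condition concerns one transition, but it controls the whole run.

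**Proposition 1** *Let $w'$ be faithful to $w$, and fix $F:\mathcal X\to[-1,1]$. With probability at least $1-2H2^{-b/2}$,*
$$
\|Q_{w'}^nF-Q_w^nF\|\le18b\eta\qquad\text{for all }n\le H .
$$

**Proof:** Write $Q=Q_w$ and $Q'=Q_{w'}$. With the stated probability, (5) holds for all the pairs $(Q^{i+1}F,Q^iF)$, $0\le i<H$, and for their squares. We work on this event.

Fix $n\le H$ and $z\in\mathcal X$. Let $p_k$ be the law after $k$ steps of $Q'$ from $z$, and put
$$
f_k=p_k/\pi,\qquad \phi_k=\big(\sqrt{f_k},\sqrt{f_{k+1}}\big),\qquad v_k=Q^{n-k}F,\qquad h_k=(v_k,v_{k+1}).
$$
The pair $\phi_k$ depends on $w'$. This is harmless because (5) holds for every $\phi$.

We first bound $I=\sum_{k<n}\mathcal D_w(\phi_k)$. Let $\mathrm{Ent}_k=\sum_{\mathcal X}p_k\ln f_k$. For an edge $e$ of $w'$ and $u\in\mathbb Z_M$, abbreviate $f^-=f_k(x_e,u)$ and $f^+=f_{k+1}(y_e,u+g_e)$. Note that $f^->0$ implies $f^+>0$. By (3), both $\sum_{e,u}w'_ef^-$ and $\sum_{e,u}w'_ef^+$ equal 1. Hence
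$$
\mathrm{Ent}_k-\mathrm{Ent}_{k+1}=\sum_{e,u}w'_e\Big(f^-\ln\frac{f^-}{f^+}-f^-+f^+\Big)\ge\mathcal D_{w'}(\phi_k),
$$
where we used $\alpha\ln(\alpha/\beta)\ge2\alpha-2\sqrt{\alpha\beta}$. Now $\mathrm{Ent}_0=-\ln\pi(z)$, and Jensen's inequality gives $\mathrm{Ent}_n\ge-\ln\big(M\sum_x\pi(x)\big)$. By (2) and (5),
$$
I\le2\ln(M2^{2b})\le4b. \tag{6}
$$

Next we bound the sum of the one-step variances of the perfect control variate, averaged along the path of $Q'$. Since $v_k=Qv_{k+1}$, we may define
$$
V_k=\sum_{e,u}w_ef_k(x_e,u)(\nabla_{e,u}h_k)^2=p_k\big(Qv_{k+1}^2-v_k^2\big),\qquad V=\sum_{k<n}V_k .
$$
The product rule $\nabla(\phi h)=\phi^-\nabla h+h^+\nabla\phi$ and the bound $|\nabla(h_k^2)|\le2|\nabla h_k|$ give
$$
\mathcal D_w(\phi_kh_k)\le2V_k+2\mathcal D_w(\phi_k),\qquad \mathcal D_w(\phi_kh_k^2)\le8V_k+2\mathcal D_w(\phi_k).
$$
For any $h$ we have $\mathcal A_w(\phi_k)=p_kQh^+$ and $\mathcal A_{w'}(\phi_k)=p_kQ'h^+$. Applying (5) to $h_k$ and to $h_k^2$ therefore yields
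$$
|p_k(Q'-Q)v_{k+1}|\le\eta\big(3\mathcal D_w(\phi_k)+2V_k\big), \tag{7}
$$
$$
|p_k(Q'-Q)v_{k+1}^2|\le\eta\big(3\mathcal D_w(\phi_k)+8V_k\big). \tag{8}
$$
Sum the identity
$$
p_{k+1}v_{k+1}^2-p_kv_k^2=V_k+p_k(Q'-Q)v_{k+1}^2
$$
over $k<n$. By (6) and (8),
$$
V\le1+\eta(3I+8V)\le\tfrac32+\tfrac12V,
$$
so $V\le3$. Finally, telescoping as in (1) and using (7),
$$
|Q'^nF(z)-Q^nF(z)|\le\eta(3I+2V)\le18b\eta. \qquad\blacksquare
$$

## 4 Balanced Resampling

Call a network *dyadic* if it has at most $2^{b/4}$ edges and its weights lie in $\{1,2,4,\dots,2^{3b}\}$.

**Theorem 2** *Let $w$ be a dyadic network with $n$ edges.*

*(a) (Thinning.) Given a power of two $\omega$, one can generate in $n\Phi$ operations a dyadic network faithful to $w$. It has at most $n$ edges, of which at most $d\epsilon^{-2}\Phi$ have weight $\omega$. Its edges of weight less than $\omega$ are exactly those of $w$.*

*(b) (Squaring.) One can generate in $(n+d\epsilon^{-2})\Phi$ operations a network that is faithful to $w^{(2)}$ and has at most $(n+d\epsilon^{-2})\Phi$ edges.*

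*The bounds on size and work hold for every outcome of the random choices.*

We prepare for the proof with four lemmas. Regard each edge as joining its tail, in a copy $S^-$ of $S$, to its head, in a second copy $S^+$. A walk in this bipartite graph crosses its edges $e_1,\dots,e_k$ alternately forward and backward. Put $s_i=1$ for a forward crossing and $s_i=-1$ for a backward one. A *circuit* is a closed walk with $\sum_is_ig_{e_i}=0$ in $\mathbb Z_M$. Edges may repeat.

**Lemma 3** *Every circuit of length $k$ satisfies*
$$
D_{e_j}\le(k-1)\sum_{i\ne j}D_{e_i},\qquad B_{e_j}\le(k-1)\sum_{i\ne j}B_{e_i}\qquad(1\le j\le k), \tag{9}
$$
$$
\Big|\sum_is_iA_{e_i}\Big|\le2k^2\sum_iB_{e_i}. \tag{10}
$$

**Proof:** Let the lifted edge $(e,u)$ join $(x_e,u)\in S^-\times\mathbb Z_M$ to $(y_e,u+g_e)\in S^+\times\mathbb Z_M$. A pair is then a function on the nodes of the lifted graph. The circuit has $M$ lifts, one for each initial value of $u$, and each lift is closed. As the lift varies, its $i$th edge runs once through all the $(e_i,u)$. It therefore suffices to prove the inequalities on one lift and add.

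Write $\nabla_i$ for the gradient on the $i$th edge of the lift. Since the lift is closed, $\sum_is_i\nabla_i\phi=0$. The Cauchy–Schwarz inequality, applied for $\phi$ and for $\phi h$, gives (9).

Let $\alpha_i$ and $\beta_i$ be the values of $\phi$ at the tail and head of the $i$th edge, and let $h_i$ be the value of $h$ at its head. Each visit to a node uses two crossings of opposite sign. Hence any function of the tail alone, or of the head alone, has signed sum zero. Now
$$
\alpha_i^2h_i=(\beta_i-\alpha_i)^2h_i+2\alpha_i\beta_ih_i-\beta_i^2h_i .
$$
If $a$ and $a'$ are the values of $\phi$ and $\phi h$ at the initial node, it follows that
$$
\sum_is_i\alpha_i^2h_i=\sum_is_i(\nabla_i\phi)^2h_i+2\sum_is_i(\alpha_i-a)(\beta_ih_i-a').
$$
Put $\Sigma=\sum_i(\nabla_i\phi)^2$ and $\Sigma'=\sum_i(\nabla_i(\phi h))^2$. Then $|\alpha_i-a|\le\sqrt{k\Sigma}$ and $|\beta_ih_i-a'|\le\sqrt{k\Sigma'}$. The right side is thus at most $\Sigma+2k^2\sqrt{\Sigma\Sigma'}\le2k^2(\Sigma+\Sigma')$ in absolute value. ■

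**Lemma 4** *Let $E$ be a set of edges of a network $w$, all of weight $\omega$, and let $k\ge2$ be an integer. In $(|E|+d)\Phi$ operations one can generate circuits of length $L$ in $E$ that together use no edge twice and cover all but at most $dkL^2$ edges of $E$. An edge with $\omega R_w(e)>4rL/k$ is covered with probability at most $1/2$.*

**Proof:** Let $d'$ be the least power of two with $d'\ge d$, and let $G=\mathbb Z_{d'}\times\mathbb Z_M$. Since $|G|\le L^r$, there are subgroups
$$
G=G_0\supseteq G_1\supseteq\dots\supseteq G_r=\{0\},
$$
each of index at most $L$ in the previous one. They are obtained by requiring up to $r$ further low-order binary digits to vanish at each step. The *displacement* of a walk is $\sum_is_i(y_{e_i}-x_{e_i},g_{e_i})\in G$. Its first coordinate is the final state minus the initial state.

Begin with each edge of $E$ as a forward walk of length 1. In round $i=1,\dots,r$, do the following.

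1. Sort the current walks into bins by initial node and by displacement modulo $G_i$.
2. Discard every bin that contains fewer than $k$ walks.
3. In each remaining bin, match the walks uniformly at random, discarding one if their number is odd.
4. Replace each two matched walks by the reversal of the first followed by the second.

By induction, after round $i$ every walk has length $2^i$, has both ends in $S^+$, and has displacement in $G_i$. The final walks are therefore circuits of length $L$. Round $i$ has at most $dL$ bins, and each loses at most $k$ walks of length $2^{i-1}$. So at most $dkL^2$ edges are discarded in all. The work bound is immediate.

Given the earlier rounds, two distinct walks are matched with probability at most $1/(k-1)\le2/k$. Two distinct edges thus end in the same circuit with probability at most $2r/k$. Fix $e$ and $\phi$. Apply (9) to the circuit containing $e$, when there is one, and take expectations:
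$$
P(e\text{ is covered})\,D_e(\phi)\le\frac{2rL}{k}\sum_{e'\in E}D_{e'}(\phi)\le\frac{2rL}{k\omega}\,\mathcal D_w(\phi).
$$
As $\phi$ is arbitrary, $P(e\text{ is covered})\,\omega R_w(e)\le2rL/k$. ■

**Lemma 5** *For a dyadic network $w$ with $n$ edges, one can generate in $n\Phi$ operations numbers $\lambda_e\in(0,1]$ with $\sum_e\lambda_e\le d\Phi$. With probability at least $1-2^{-3b/4}$, they satisfy $w_eR_w(e)\le\lambda_e$ for every $e$.*

**Proof:** Treat each of the at most $3b+1$ weight classes separately, in stages $k=2,4,8,\dots$. In stage $k$, apply Lemma 4 with parameter $k$ a total of $b$ times, each time keeping only the covered edges. No edge survives a stage with $k>n$, so there are at most $b$ stages. Since $n\ge d$, the work is $n\Phi$.

An edge discarded in stage $k$ receives $\lambda_e=\min(1,8rL/k)$. At most $bdkL^2$ edges of a class are discarded in that stage, and they contribute at most $8bdrL^3$ to the sum. Hence $\sum_e\lambda_e\le d\Phi$.

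Suppose that $e$ is discarded in stage $k$ and $w_eR_w(e)>\lambda_e$. Then $\lambda_e=8rL/k<1$. Let $k_e\ge2$ be the least power of two with $w_eR_w(e)>4rL/k_e$; this number is not random. We have $k_e\le k/2$, so $e$ was covered in all $b$ runs of stage $k_e$. By Lemma 4 this has probability at most $2^{-b}$. There are at most $2^{b/4}$ edges, and a union bound finishes the proof. ■

We will use the matrix Freedman inequality [18, Theorem 1.2] in the following form. Let $X_i$ be a finite martingale difference sequence of symmetric $N\times N$ matrices, and write $E_{i-1}$ for expectation given the past. Suppose that, almost surely, each $X_i$ has operator norm at most $\rho$ and $\sum_iE_{i-1}X_i^2$ has operator norm at most $\sigma^2$. Then the operator norm of $\sum_iX_i$ exceeds $\eta$ with probability at most
$$
2N\exp\Big(-\frac{\eta^2/2}{\sigma^2+\rho\eta/3}\Big).
$$

**Lemma 6** *Let $\mathcal B$ be a fixed nonnegative quadratic form on pairs. Let $X_i$ be a finite martingale difference sequence of forms, and $Y_i$ an adapted sequence of forms, such that almost surely*
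$$
|X_i|\le Y_i\le\rho\,\mathcal B,\qquad\sum_iE_{i-1}Y_i\le\beta\,\mathcal B .
$$
*If $\beta\ge1$ and $\rho\beta\le\eta^2/(3b)$, then $|\sum_iX_i|\le\eta\,\mathcal B$ with probability at least $1-2^{-b}$.*

**Proof:** Identify forms with symmetric matrices of order $2dM$. The matrices $Y_i\pm X_i$ are positive semidefinite and bounded by $2\rho\mathcal B$, so they annihilate the null space of $\mathcal B$. After removing that space and changing basis, we may assume that $\mathcal B$ is the identity.

The inequality $|X_i|\le Y_i$ gives $X_i=Y_i^{1/2}K_iY_i^{1/2}$ for a symmetric contraction $K_i$. Hence $X_i^2\le\rho Y_i$. Freedman's inequality with $\sigma^2=\rho\beta$ bounds the failure probability by
$$
4dM\exp\big(-\eta^2/(3\rho\beta)\big)\le4dMe^{-b}\le2^{-b}. \qquad\blacksquare
$$

**Proof of Theorem 2:** In both parts we first generate the numbers $\lambda_e$ of Lemma 5. The size and work bounds use only $\lambda_e\le1$ and $\sum_e\lambda_e\le d\Phi$.

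To prove faithfulness, we fix $h$ and condition on values $\lambda_e$ for which $w_eR_w(e)\le\lambda_e$ for all $e$. We then derive the first inequality of (5) from Lemma 6. Inequalities (4), (9) and (10) remain true when $A$ and $B$ are both replaced by $D$. The same argument therefore shows that $\mathcal D$ changes by a relative amount of at most $\eta$, which gives the second inequality of (5). The total failure probability is at most $2^{-3b/4}+2\cdot2^{-b}\le2^{-b/2}$.

*Part (a).* Apply Lemma 4, with $k=2$, to the edges of weight $\omega$ that have $\lambda_e\le\ell$. For each resulting circuit $\Gamma$, draw an independent uniform sign $\xi_\Gamma$. Change the weight of the $i$th edge of $\Gamma$ to $\omega(1+\xi_\Gamma s_i)$, and delete edges of weight zero.

This preserves (3), and so no weight can exceed $2^{3b}$. Every covered edge is deleted or moves to weight $2\omega$. At most $\sum_e\lambda_e/\ell+2dL^2\le d\epsilon^{-2}\Phi$ edges of weight $\omega$ remain.

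Condition also on the circuits. The change in $\mathcal A$ is the sum of the independent centered forms
$$
X_\Gamma=\xi_\Gamma\,\omega\sum_is_iA_{e_i}.
$$
By (10), $|X_\Gamma|\le Y_\Gamma$, where $Y_\Gamma=2L^2\omega\sum_iB_{e_i}$. By (4), $Y_\Gamma\le2L^3\ell\,\mathcal B_w$. Since no edge is used twice, $\sum_\Gamma Y_\Gamma\le2L^2\mathcal B_w$. Lemma 6 applies because $4L^5\ell\le\eta^2/(3b)$.

*Part (b).* We first show that
$$
R_{w^{(2)}}(ee')\le R_w(e)+R_w(e'). \tag{11}
$$
Given a pair $\phi$, put $\psi=Q_w\phi^+$, and form the pairs $\phi_1=(\phi^-,\psi)$ and $\phi_2=(\psi,\phi^+)$. Then
$$
\nabla_{ee',u}\phi=\nabla_{e,u}\phi_1+\nabla_{e',u+g_e}\phi_2 .
$$
For fixed $e$ and $u$, the last term has weighted mean zero over $e'$. Together with (3), this gives
$$
\mathcal D_{w^{(2)}}(\phi)=\mathcal D_w(\phi_1)+\mathcal D_w(\phi_2).
$$
The triangle inequality gives
$$
\sqrt{D_{ee'}(\phi)}\le\sqrt{R_w(e)\mathcal D_w(\phi_1)}+\sqrt{R_w(e')\mathcal D_w(\phi_2)},
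$$
and (11) follows from the Cauchy–Schwarz inequality.

We now describe the construction. Split each edge $e$ into $2^i$ equal parallel copies, where $i\ge0$ is least with $2^{-i}\lambda_e\le\ell$. This leaves the kernels and the forms $\mathcal A,\mathcal B,\mathcal D$ of both $w$ and $w^{(2)}$ unchanged. There are now at most $n+d\epsilon^{-2}\Phi\le2^{b/2}$ edges, with at most $4b$ distinct weights, and each satisfies $w_eR_w(e)\le\ell$.

At each state $y$, partition the incoming edges into groups, so that each group has a common weight and its size is a power of two. Binary expansion of the class sizes does this with at most $4b^2$ groups. Partition the outgoing edges in the same way.

A *block* consists of one incoming and one outgoing group at the same state $y$. Let their sizes be $a,a'$ and their edge weights $\omega,\omega'$. Put
$$
K=\max(a,a'),\qquad\theta=\frac{a\omega\cdot a'\omega'}{K\pi(y)} .
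$$
Since $a\omega$ and $a'\omega'$ are at most $\pi(y)$, we have $\theta\le\min(\omega,\omega')$. List the incoming group as $e_1,\dots,e_K$, repeating each edge $K/a$ times. List the outgoing group as $e'_1,\dots,e'_K$ in the same way. Draw a uniform permutation $\sigma$ of $\{1,\dots,K\}$, and create the $K$ edges $e_ie'_{\sigma(i)}$, each with weight $\theta$. Do this independently for all blocks, and call the result $w'$.

Within a block, the new edges that begin with a given $e$ have total weight $\omega\,a'\omega'/\pi(y)$. Summed over the outgoing groups, this is $w_e$. The corresponding statement holds for each $e'$, so $w'$ satisfies (3). The expected weight placed on $ee'$ is $\omega\omega'/\pi(y)$, so $E\mathcal A_{w'}=\mathcal A_{w^{(2)}}$. Each group belongs to at most $4b^2$ blocks, which gives the size and work bounds.

It remains to apply Lemma 6 with $\mathcal B=\mathcal B_{w^{(2)}}$. Within a block, write $A_{ij}$ and $B_{ij}$ for the forms of the edge $e_ie'_j$. By (4) and (11),
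$$
\theta B_{ij}\le2\ell\,\mathcal B. \tag{12}
$$
For any indices, the four edges $ij$, $i'j$, $i'j'$, $ij'$ form a circuit.

Let $\bar B_{i\cdot}$, $\bar B_{\cdot j}$ and $\bar B$ be the row, column and overall averages of the $B_{ij}$. Averaging (9) over all $i'$ and $j'$ gives
$$
B_{ij}\le U_i+U'_j,\qquad\text{where }U_i=3\bar B_{i\cdot}+3\bar B,\quad U'_j=3\bar B_{\cdot j}. \tag{13}
$$
Note that $\sum_iU_i+\sum_jU'_j=9K\bar B$. Note also that $\theta K\bar B$, summed over all blocks, equals $\mathcal B$.

Reveal $\sigma(1),\sigma(2),\dots$ in order, one block after another, and consider the martingale of conditional expectations of $\mathcal A_{w'}$. Just before $\sigma(i)$ is revealed, $\nu=K-i+1$ rows and columns of the block are unmatched. Their conditional contribution is $\theta/\nu$ times the sum of the $\nu^2$ corresponding forms $A_{i'j'}$. If $\nu=1$, the martingale difference is zero, and we take $Y_i=0$. If $\nu\ge2$ and $\sigma(i)=j$, subtracting the two conditional expectations gives
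$$
X_i=\frac{\theta}{\nu(\nu-1)}\sum_{i',j'}\big(A_{ij}-A_{i'j}+A_{i'j'}-A_{ij'}\big),
$$
where $i'$ and $j'$ range over the $\nu-1$ rows and columns that are still unmatched. By (10), $|X_i|\le Y_i$, where
$$
Y_i=\frac{32\,\theta}{\nu(\nu-1)}\sum_{i',j'}\big(B_{ij}+B_{i'j}+B_{i'j'}+B_{ij'}\big).
$$
By (12), $Y_i\le256\,\ell\,\mathcal B$. By (13),
$$
Y_i\le64\,\theta\big(U_i+U'_{\sigma(i)}+9K\bar B/\nu\big).
$$
Since $\sigma(i)$ is conditionally uniform on $\nu$ columns, $E_{i-1}U'_{\sigma(i)}\le9K\bar B/\nu$. Therefore, within the block,
$$
\sum_iE_{i-1}Y_i\le576\,(1+2\ln K)\,\theta K\bar B\le576\,b\,\theta K\bar B .
$$
Summing over blocks, we may take $\rho=256\ell$ and $\beta=576b$. Then $\rho\beta\le\eta^2/(3b)$, and Lemma 6 applies. ■

## 5 Simulation over Long Horizons

We can now state the main result. Recall that
$$
\Phi=2^{O(\sqrt{\log(2dM)})}\log^{O(1)}\frac{dMH}{\epsilon\delta}.
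$$

**Theorem 7** *Let $P$ be any stochastic matrix on $d$ states, given by its $m$ nonzero entries, with integer transition costs recorded modulo a power of two $M$. Let $H\ge1$ be an integer, let $J=\lfloor\log_2H\rfloor$, and let $\epsilon,\delta\in(0,1/2]$.*

*In $(m+d\epsilon^{-2})\Phi$ operations one can generate Markov kernels $Q_0,\dots,Q_J$ on $\mathcal X$, each given by a network with at most $d\epsilon^{-2}\Phi$ edges, that have the following property. For $t$ with binary expansion $\sum_jt_j2^j$, put*
$$
\hat P_t=Q_0^{t_0}Q_1^{t_1}\cdots Q_J^{t_J}.
$$
*Then, for each fixed $F:\mathcal X\to[-1,1]$, with probability at least $1-\delta$,*
$$
\max_{1\le t\le H}\|\hat P_tF-\bar P^{\,t}F\|\le\epsilon .
$$
*The construction does not depend on $F$.*

A replication from $\hat P_t$ uses at most $1+\log_2t$ transitions, and each takes constant time by the alias method [19].

Two more lemmas are needed. The first restores dyadic weights, and the second chooses $\pi$.

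**Lemma 8** *Suppose that $n$ weighted edges have total weight at most $\pi(x)$ out of, and into, each state $x$. In $(n+d)\Phi$ operations they can be converted into a network with at most $(n+2d)(3b+1)$ edges and with weights in $\{1,2,4,\dots,2^{3b}\}$. Each original edge loses less than one unit of weight.*

**Proof:** Round each weight down to an integer. The resulting shortfalls in (3) are nonnegative integers, with the same total for tails as for heads. Repeatedly join a deficient tail to a deficient head by an edge of cost zero, with weight equal to the smaller shortfall. This adds at most $2d$ edges. Finally, split each edge according to the binary expansion of its weight. ■

If the input is already a network with at most $2^{b/4}$ edges, then (2) shows that each row of its kernel moves by at most $2^{-3b/4}$ in total variation.

We also use the following consequence of the solver of Cohen et al. [7] and the reductions in [8]. Let $\zeta\in(0,1/2]$ and $0<\gamma\le1-\zeta$. Let $P$ be a stochastic matrix with $m$ nonzero entries, each at least $\zeta$. Then the PageRank vector
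$$
(1-\gamma)d^{-1}\mathbf 1(I-\gamma P)^{-1},
$$
where $\mathbf 1$ is a row of ones, can be computed with $\ell_1$ error at most $\zeta$, with probability at least $1/2$, in $m\log^{O(1)}(d/\zeta)$ operations.

**Lemma 9** *In $m\Phi$ operations, with probability at least $1-2^{-b}$, one can find $\pi$ satisfying (2) and a dyadic network whose kernel is within $2^{-3b/4}$ of $\bar P$ in total variation in every row. The network has at most $m\Phi$ edges.*

**Proof:** Move every entry of $P$ that is smaller than $2^{-b}$ to the largest entry in its row, and call the result $\tilde P$. Let $\gamma=1-2^{-b}$ and $\nu=\mathbf 1(I-\gamma\tilde P)^{-1}$. Then $\nu\ge\mathbf 1$, and the entries of $\nu$ sum to $d2^b$.

Using the quoted result with $\zeta=2^{-2b}$, compute $\tilde\nu$ with $\|\tilde\nu-\nu\|_1\le1/4$. Let $\pi$ be the row vector $\lceil2^{b+1}\tilde\nu\rceil$. Then $\Delta=\pi-2^{b+1}\nu$ satisfies $\|\Delta\|_1\le2^b$. It follows that (2) holds, and that
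$$
\pi(I-\gamma\tilde P)=2^{b+1}\mathbf 1+\Delta(I-\gamma\tilde P)\ge0 .
$$
These two properties can be checked in $O(m)$ operations, so $b$ attempts reduce the failure probability to $2^{-b}$.

Apply Lemma 8 to the edges $(x,y)$ with cost $g(x,y)$ and weight $\gamma\pi(x)\tilde P(x,y)$. Each row of the resulting kernel is within $(d+1+m)2^{-b}\le2^{-3b/4}$ of the corresponding row of $\bar P$. ■

**Proof of Theorem 7:** To *reduce* a dyadic network, apply Theorem 2(a) successively with $\omega=1,2,4,\dots,2^{3b}$. Later steps do not alter earlier weight classes. The result therefore has at most $d\epsilon^{-2}\Phi$ edges, and this bound does not depend on the size of the input. The construction is as follows.

1. Obtain $\pi$ and a network from Lemma 9, and reduce the network to obtain $w_0$.
2. For $j=0,\dots,J-1$, apply Theorem 2(b) to $w_j$, apply Lemma 8 to the result, and reduce to obtain $w_{j+1}$.
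3. Return the kernels $Q_j=Q_{w_j}$.

If Lemma 9 fails, return identity kernels. The size bound is restored at every level, so every network generated has at most $(m+d\epsilon^{-2})\Phi\le2^{b/4}$ edges. There are at most $b$ levels, each with one rounding and at most $4b$ uses of Theorem 2. This proves the work bound.

Fix $F$. Apply Proposition 1 to each use of Theorem 2, conditionally on all earlier choices. The probability that Lemma 9 or any of these applications fails is at most
$$
2^{-b}+8b^2H2^{-b/2}\le\delta .
$$
Suppose that none fails. Changing every row of a kernel $Q$ by at most $2^{-3b/4}$ in total variation changes $Q^nF$ by at most $2n2^{-3b/4}$. Hence, for all $n\le H$ and $j<J$,
$$
\|Q_0^nF-\bar P^{\,n}F\|\le\epsilon_1,\qquad\|Q_{j+1}^nF-Q_j^{2n}F\|\le\epsilon_1, \tag{14}
$$
where $\epsilon_1=72b^2\eta+2H2^{-3b/4}\le\epsilon/b$.

Given $t\le H$, put $n_j=\lfloor t/2^j\rfloor$, so that $n_j=t_j+2n_{j+1}$. Define
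$$
F_j=Q_0^{t_0}\cdots Q_{j-1}^{t_{j-1}}Q_j^{n_j}F .
$$
Then $F_0=Q_0^tF$, $F_J=\hat P_tF$, and
$$
F_j-F_{j+1}=Q_0^{t_0}\cdots Q_j^{t_j}\big(Q_j^{2n_{j+1}}F-Q_{j+1}^{n_{j+1}}F\big).
$$
Markov kernels do not increase the supremum norm, so (14) gives
$$
\|\hat P_tF-\bar P^{\,t}F\|\le(J+1)\epsilon_1\le\epsilon. \qquad\blacksquare
$$

**Remark 1** Averaged over the construction, the law of one replication is within $\epsilon/2+\delta$ of the law of $W_t$ in total variation. No such statement is possible conditionally on the construction, because the rows of $Q_J$ are sparse and those of $\bar P^{2^J}$ need not be. This is why $F$ must be chosen independently of the construction.

**Corollary 10** *Each of the following can be computed for all initial states $x$ simultaneously, with probability at least $1-\delta$, in $(m+d\epsilon^{-2})\Phi$ operations. The function $F$ is bounded by 1 and can be evaluated in constant time.*

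*(a) The expectation $E_xF(W_t)$, to within $\epsilon$. Here $H=t$.*

*(b) If $|g|\le U$, the distribution function of $C_t$, to within $\epsilon$ uniformly. Here $H=t$, and $M$ is the least power of two exceeding $2UH$.*

*(c) If $|g|\le U$ and a bound $\max_xE_xT\le\tau$ is known, the distribution function of the cost until absorption $C_T$, to within $\epsilon$ uniformly. Here $H=\lceil2\tau/\epsilon\rceil$, and $M$ is as in (b).*

*(d) For a continuous-time chain with at most $m$ nonzero rates, $m\ge d$, and exit rates at most $\Lambda$, the expectation $E_xF(Z_t)$, to within $\epsilon$. Here $M=1$ and $H=\lceil\Lambda t+4(\Lambda t)^2/\epsilon\rceil$.*

**Proof:** For (a), apply Theorem 7 with $\epsilon/2$ and $\delta/2$. Average $O(\epsilon^{-2}\log(d/\delta))$ replications from each state, and use Hoeffding's inequality conditionally on the kernels.

For (b), use empirical distribution functions. At most $M$ threshold indicators are involved, so it suffices to replace $\delta$ by $\delta/M$ in (a).

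For (c), Markov's inequality gives $P_x(C_T\ne C_H)\le\epsilon/2$. Apply (b) with accuracy $\epsilon/2$.

For (d), let $\mathcal G$ be the generator and put $P=I+t\mathcal G/H$, which is stochastic. Taylor's formula with integral remainder gives $\|e^{t\mathcal G/H}-P\|\le2(\Lambda t/H)^2$. Hence $\|e^{t\mathcal G}-P^H\|\le\epsilon/2$. Apply (a) with accuracy $\epsilon/2$. ■

One may ask whether the work can be made polylogarithmic in $1/\epsilon$, as it is for expected costs. The following observation identifies an obstacle.

**Proposition 11** *Suppose that the task in Corollary 10(b), with $t=3$, $U=d$ and $\delta=1/3$, can be performed in $m^{1+o(1)}\log^{O(1)}(1/\epsilon)$ operations. Then the existence of a triangle in a graph with $m$ edges can be decided, with error probability at most $1/3$, in $m^{1+o(1)}$ operations.*

**Proof:** Delete isolated vertices, and take simple random walk on the graph with $g(x,y)=y-x$. Then $C_3=Z_3-Z_0$. Thus $P_x(C_3=0)$ is at least $d^{-3}$ if $x$ lies on a triangle, and is zero otherwise. Accuracy $\epsilon=d^{-3}/5$ distinguishes the two cases. ■

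In the word-RAM model, triangle detection is conjectured to have no almost-linear algorithm [1].

## 6 Conclusions

For an explicitly given finite chain with polynomially bounded integer costs and horizon, the length of a replication can be removed from the work of simulation, up to a subpolynomial factor and an additive error. This covers transient probabilities and cost distributions, whose perfect control variates are too large to learn. Balanced resampling keeps the mean of such a control variate small without identifying it.

Three questions remain open. The first is whether the error can be made proportional to the standard deviation of the performance measure, rather than to its range, which would help with small probabilities. The second is whether the factor $2^{O(\sqrt{\log(2dM)})}$, which comes entirely from Lemma 4, can be made polylogarithmic. The third is whether $W_t$ can be sampled *exactly* with comparable work. Proposition 11 does not exclude this, because a few exact samples do not reveal small probabilities.
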